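# MINIMIZING THE PRODUCT OF TWO PATH COSTS: THE EXACT QUASI-POLYNOMIAL EXPONENT UNDER SETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a directed graph with $N$ vertices, no parallel arcs and two positive costs on each arc. It is shown that the largest possible number of breaking points of the parametric shortest path problem is $N^{(1/4+o(1))\log_2N}$. A path minimizing the product of the two costs can therefore be found with that many shortest path computations. Under the Strong Exponential Time Hypothesis, no algorithm achieves a constant smaller than $1/4$, even on acyclic graphs. Under the Exponential Time Hypothesis, time $N^{o(\log N)}$ is impossible for planar acyclic graphs, and also for the product of two linear costs over bipartite perfect matchings. The results for paths extend to two stochastic shortest path problems with independent normal arc lengths.

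## 1. Introduction

Nghia, Chinh and Duong [1] showed that the product of two positive functions $f,g$ on a finite set can be minimized by minimizing $f+tg$ for all $t\ge0$. They carried this out for separable convex functions on a general supermatroid, and observed that the method also applies to linear functions on integer polytopes. Its cost is governed by the number of breaking points of the parametric problem. This raises two questions. How large can that number be once we leave supermatroids? And can the product be minimized much faster than the breaking points can be listed?

We study both questions for the paths between two vertices of a graph with $N$ vertices. Logarithms are to base 2. Gusfield [2] bounded the number of breaking points by $N^{\log N+O(1)}$. Carstensen [3] gave examples with $N^{\Omega(\log N)}$ of them. These were simplified by Mulmuley and Shah [4] and made planar by Gajjar and Radhakrishnan [5]; see also the survey [6]. As far as we know, the constant in the exponent has not been determined.

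Such examples limit the parametric method, but not other algorithms. The product of two linear functions is NP-hard to minimize over a general polytope [7], and it has fully polynomial approximation schemes over paths [8, 9]. We know of no published superpolynomial lower bound, under a standard hypothesis, for the exact path problem. The same applies to the stochastic shortest path problem of Nikolova, Kelner, Brand and Mitzenmacher [10], for which they gave an $N^{O(\log N)}$ algorithm.

Our lower bounds on running time use two standard hypotheses [11]. The Exponential Time Hypothesis (ETH) excludes time $2^{o(v)}$ for 3-SAT with $v$ variables. The Strong Exponential Time Hypothesis (SETH) says that for every $\delta>0$ there is a $w$ such that $w$-SAT cannot be decided in time $O(2^{(1-\delta)v})$. All algorithms are deterministic, and $O^*$ hides a polynomial in the input length. We prove the following.

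- Unconditionally, the largest number of breaking points in a directed graph without parallel arcs is $N^{(1/4+o(1))\log N}$. A path of minimum product can be found in time $O^*(N^{(1/4+o(1))\log N})$.
- Under SETH, such a path cannot be found in time $O^*(N^{(1/4-\delta)\log N})$ for any $\delta>0$. Thus the parametric method is optimal, including the leading constant in the exponent.
- Under ETH, there is no polynomial algorithm for planar acyclic graphs. Nor is there one for the product of two linear functions of 0–1 variables over the intersection of two supermatroids of the tree type.

Section 2 recalls the parametric method. Section 3 proves the upper bound on the number of breaking points, and Section 4 constructs graphs that attain it. In Section 5 these graphs are used to encode satisfiability.

## 2. The product problem and its parametric problem

A *network* is a directed graph $G$ without loops or parallel arcs, with a source $s$ and a sink $s'\ne s$ reachable from $s$. Let $V$ be its vertex set, $N=|V|$, and let $\mathrm D$ be the set of simple $s$–$s'$ paths. Each arc $e$ has costs $f_e,g_e>0$, which are rational in all statements about algorithms. Write $f(P),g(P)$ for their sums along a path $P$. We consider the problem

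$$\min\{f(P)\,g(P):P\in \mathrm D\}\tag{1}$$

and the parametric problem

$$\varphi(t)=\min\{f(P)+t\,g(P):P\in\mathrm D\},\qquad t>0.\tag{2}$$

The function $\varphi$ is concave and piecewise linear. Let $K(N)$ be the largest number of its breaking points over all networks with $N$ vertices and all positive costs.

The assertion about the product in the next lemma is Theorem 1 of [1]. The other assertion is also well known; compare [10].

LEMMA 1. *Let $\mathcal S\subseteq\mathrm D$ contain an optimal solution of (2) for every $t>0$. Then $\mathcal S$ contains a minimizer of $fg$ and, for each $\rho>0$, a minimizer of $f+\rho\sqrt g$.*

PROOF. Let $(f^*,g^*)$ be the costs of a minimizer. For the product, take $P\in\mathcal S$ optimal at $t=f^*/g^*$. Then
$$2\sqrt{t f(P)g(P)}\le f(P)+tg(P)\le 2f^*,$$
so $f(P)g(P)\le f^*g^*$. For the second objective, take $P\in\mathcal S$ optimal at $t=\rho/(2\sqrt{g^*})$ and use $\rho\sqrt{g(P)}\le\rho\sqrt{g^*}+t(g(P)-g^*)$. ∎

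Such a set is produced by the method of Eisner and Severance [12]. It uses $O(K+1)$ shortest path computations when $\varphi$ has $K$ breaking points.

ALGORITHM 1.

*Initialization.* Find paths minimizing $(f,g)$ and $(g,f)$ lexicographically, and put them in $\mathcal S$. If their costs differ, put this pair on a list.

*Iteration.*

1. If the list is empty, return a path of $\mathcal S$ with the least product.
2. Remove a pair $(P,Q)$ from the list. Solve (2) at the value $t$ where $f(P)+tg(P)=f(Q)+tg(Q)$.
3. If the solution $R$ is strictly better than $P$ at $t$, add $R$ to $\mathcal S$ and put $(P,R)$ and $(R,Q)$ on the list. Go to step 1.

## 3. An upper bound for the number of breaking points

Gusfield's argument halves a path $\log N$ times and pays a factor of about $N$ for each choice of a middle vertex. We make two savings. A long path has many vertices near its middle, so an approximate middle vertex is cheaper; this idea is familiar from [13]. Also, different parts of a shortest path can be confined to sets of vertices that overlap very little.

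By adding isolated vertices, assume that $N=2^\nu$ with $\nu$ a large integer. Perturb $f$ slightly so that different sets of arcs have different $f$-sums. This does not reduce the number of pieces of $\varphi$. Indeed, choose a point inside each piece. A path optimal at that point after the perturbation was optimal there before, so the chosen points still have different optimal paths.

The first lemma is a weak form of an observation of Goemans; see [14].

LEMMA 2. *There are $N^{O(1)}$ intervals of the form $[t_0,\frac98t_0]$, $t_0>0$, whose interiors contain all breaking points.*

PROOF. Let $m\le N^2$ be the number of arcs and put $C=m\cdot m!$. Consider the nonzero numbers $|y\cdot f|$ with $y\in\{-1,0,1\}^m$. Let $\theta_1$ be the least of them and, as long as possible, let $\theta_{j+1}$ be the least one exceeding $C\theta_j$. Write $\theta_j=|y_j\cdot f|$.

The vectors $y_j$ are linearly independent. Otherwise, let $y_{j+1}$ be the first that depends on its predecessors. By Cramer's rule its coefficients have absolute value at most $m!$, which gives the contradiction $\theta_{j+1}\le C\theta_j$.

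Hence these numbers lie in at most $m$ intervals of the form $[\theta,C\theta]$. The same holds for $g$. Every breaking point is a ratio $|y\cdot f|/|y\cdot g|$, so the breaking points lie in at most $m^2$ intervals of the form $[\theta,C^2\theta]$. Thus $O(m^2\log C)$ intervals of the required form suffice. ∎

Fix one such interval $J=[t_0,\frac98t_0]$. Let $d_t$ be the directed distance for the lengths $f+tg$, and put $d=d_{t_0}$. Then

$$d\le d_t\le\tfrac98\,d\qquad(t\in J).\tag{3}$$

In the rest of this section, a path is called *optimal* if, for some $t\in J$, it is the unique shortest path in $G$ between its ends. Paths with no arcs are allowed. Since lengths are positive, a subpath of an optimal path is optimal for the same $t$.

LEMMA 3. *Let $\mathcal P$ be a family of optimal $u$–$v$ paths through a vertex $z$. Then $|\mathcal P|$ is at most the number of their distinct $u$–$z$ parts plus the number of their distinct $z$–$v$ parts.*

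PROOF. Order the paths by parameter values at which they are optimal. The values for which a given path is the unique shortest one form an interval. So equal first parts occur consecutively, and so do equal second parts. At every step at least one of the two parts changes. ∎

Let $\mathcal Y$ consist of all sets of one or two vertices and all sets of the form

$$\{z\in V: d(c_1,z)\le\rho_1,\ \ d(z,c_2)\le\rho_2,\ \ d(c_3,z)\ge\rho_3,\ \ d(z,c_4)\ge\rho_4\},$$

where the $c_i$ are vertices and the $\rho_i$ are real. Each of the four conditions defines at most $N(N+1)$ sets. Hence $|\mathcal Y|\le17N^8$.

LEMMA 4. *Let an optimal path be divided into consecutive subpaths $P_1,\dots,P_q$, each with at least one arc. There are sets $Y_i\in\mathcal Y$, with $Y_i$ containing the vertices of $P_i$, such that every vertex of $G$ lies in $Y_i$ for at most $4\nu+5$ indices $i$.*

PROOF. Let the path be optimal at $t$, and let $P_i$ run from $u_{i-1}$ to $u_i$. Put $p_i=d_t(u_0,u_i)$ and $L_i=p_i-p_{i-1}>0$. Define the nonempty intervals of integers

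$$I(i)=\{j:0\le j\le i-1,\ p_{i-1}-p_j\le L_i\},\qquad I'(i)=\{j:i\le j\le q,\ p_j-p_i\le L_i\}.$$

Let $c(i)$ and $c'(i)$ be median elements of $I(i)$ and $I'(i)$. Let $Y_i$ be the set of vertices $z$ with

$$d(u_{i-1},z)\le L_i,\qquad d(z,u_i)\le L_i,\tag{4}$$

$$d(u_{c(i)},z)\ge\tfrac89(p_{i-1}-p_{c(i)}),\qquad d(z,u_{c'(i)})\ge\tfrac89(p_{c'(i)}-p_i).\tag{5}$$

By (3), the vertices of $P_i$ belong to $Y_i$.

Fix a vertex $z$ lying in some $Y_i$. Among the indices $i$ with $z\in Y_i$, choose $i_0$ with the least $L_i$. Let $i_1<\dots<i_r$ be those greater than $i_0$. By (3) and (4),
$$p_{i_a}-p_{i_0-1}\le\tfrac98\bigl(d(u_{i_0-1},z)+d(z,u_{i_a})\bigr)\le\tfrac98(L_{i_0}+L_{i_a}).$$
Consequently

$$\sum_{i_0<j<i_a}L_j\le\tfrac14L_{i_a}\qquad(1\le a\le r).\tag{6}$$

In particular, $L_{i_a}\le L_{i_{a+1}}/4$ for $1\le a<r$. For $j\in I(i_a)$, (6) also gives
$$p_{i_{a+1}-1}-p_j\le \tfrac14L_{i_{a+1}}+L_{i_a}\le L_{i_{a+1}}.$$
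Thus $I(i_1)\subseteq I(i_2)\subseteq\dots\subseteq I(i_r)$.

For $1\le a\le r-2$, we claim that $c=c(i_{a+2})$ does not belong to $I(i_a)$. If it did, (4) would give
$$d(u_c,z)\le d(u_c,u_{i_a-1})+L_{i_a}\le2L_{i_a}\le\tfrac12L_{i_{a+1}}.$$
On the other hand, $P_{i_{a+1}}$ would lie between $u_c$ and $u_{i_{a+2}-1}$. Then (5) would give $d(u_c,z)\ge\frac89L_{i_{a+1}}$, a contradiction.

A subinterval that misses a median contains at most half of the elements. Therefore $|I(i_{a+2})|\ge2|I(i_a)|$. All these sizes lie between $1$ and $N$, so $r\le2\nu+2$. The same argument with all arcs reversed, using $I'$, bounds the number of indices smaller than $i_0$. ∎

Let $F(n,\ell)$ be the largest number of optimal paths that have common ends, have at most $\ell$ arcs, and have all their vertices in a common set $X$ of size at most $n$. Lemma 3 gives $F(N,2\ell)\le2N\,F(N,\ell)$, and $F(N,1)\le1$. This yields Gusfield's bound

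$$F(N,2^j)\le(2N)^j.\tag{7}$$

Put
$$\beta=\lceil\nu^{1/3}\rceil,\qquad \eta=\lceil\nu^{2/3}\rceil,\qquad b=2^\beta,\qquad R=\beta+\lceil\log(8\nu+12)\rceil.$$
Since $\nu$ is large, $\eta>\beta$.

LEMMA 5. *Let $n,\ell$ be powers of two with $2^\eta\le\ell\le n\le N$, and let $h=\ell/2^\eta$. Then*

$$F(n,\ell)\le N^{11}(3n/h)^R\max\{F(n/b,\ell/b),\,F(n,h)\}.\tag{8}$$

PROOF. Fix $X$ with $|X|\le n$, and consider only optimal paths with vertices in $X$. Call such a path *thin* if its vertices lie in some $Y\in\mathcal Y$ with $|Y\cap X|\le n/b$. Call it *small* if it is thin and has at most $\ell/b$ arcs. Both properties pass to subpaths. A path with at most one arc is small, because $n/b\ge\ell/b\ge2$.

We first show that a path with at most $\ell$ arcs is a concatenation of at most $2^R$ small paths. Divide it greedily into $p$ thin subpaths, each as long as possible. Joining these in pairs gives $q=\lfloor p/2\rfloor$ consecutive subpaths that are not thin. With the sets of Lemma 4,
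$$q\,n/b\le\sum_{i=1}^q|Y_i\cap X|\le(4\nu+5)n.$$
So $p\le2b(4\nu+5)+1$. Cutting the path also after every $\ell/b$ arcs leaves at most $b(8\nu+12)\le2^R$ small subpaths.

Let $\mathcal C_r$ be the class of paths that can be written as
$$T\,S_1\cdots S_{2^r}\,T',$$
where the $S_i$ are small and $T,T'$ have at most $h$ arcs each. Any of these parts may have no arcs, so $\mathcal C_r$ is closed under taking subpaths. Let $G_r$ be the largest number of paths in $\mathcal C_r$ with common ends, and let $F^*$ be the maximum in (8). It suffices to bound $G_R$.

For $r=0$, fix the ends of $S_1$ and apply Lemma 3 twice. This gives
$$G_0\le N^2\bigl(2F(n,h)+|\mathcal Y|\,F(n/b,\ell/b)\bigr)\le N^{11}F^*.$$

Now let $r\ge1$, and fix the ends of the paths. At most $F(n,h)$ paths of $\mathcal C_r$ have fewer than $h$ arcs. For each of the others, fix a representation and mark the vertices that lie, along the path, within $h$ arcs of the end of $S_{2^{r-1}}$. At least $h$ vertices are marked. Cutting at any marked vertex produces two paths of $\mathcal C_{r-1}$. By Lemma 3, a given vertex of $X$ is therefore marked on at most $2G_{r-1}$ paths. Counting the marks, we obtain
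$$G_r\le F^*+(2n/h)\,G_{r-1}.$$
Since $n\ge h$, induction gives $G_r\le N^{11}(3n/h)^rF^*$. ∎

THEOREM 1. $\ \log K(N)\le\frac14\log^2N+O(\log^{5/3}N\,\log\log N)$.

PROOF. By Lemma 2 it suffices to bound $\log F(N,N)$ for each interval $J$. Start from $(n,\ell)=(N,N)$ and apply (8) repeatedly. Each time, pass to a pair attaining the maximum, and stop when $\ell<2^\eta$. A step of the first kind passes to $(n/b,\ell/b)$. A step of the second kind passes to $(n,\ell/2^\eta)$.

Throughout, $\ell\ge1$ and the ratio $n/\ell$ does not decrease. Let $2^\omega$ be its final value. Each step contributes at most
$$11\nu+R(\omega+\eta+2)$$
to the bound on $\log F(N,N)$. By (7), the final pair contributes $O(\eta\nu)=O(\nu^{5/3})$. There are at most $\nu/\eta$ steps of the second kind, and together they contribute $O(\beta\nu^2/\eta)=O(\nu^{5/3})$.

Let $p$ be the number of steps of the first kind. The final value of $n$ is $2^{\nu-p\beta}$, and it is at least $2^\omega$. Hence $p\beta+\omega\le\nu$, and so $p\beta\omega\le\nu^2/4$. These steps contribute at most
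$$p\beta\omega+\frac\nu\beta\bigl(11\nu+(R-\beta)\nu+R(\eta+2)\bigr)\le\frac{\nu^2}4+O(\nu^{5/3}\log\nu).\qquad∎$$

COROLLARY 1. *Algorithm 1 solves problem (1) in time $O^*(N^{(1/4+o(1))\log N})$.*

## 4. A network whose path costs lie on and above a parabola

Let $k,n\ge2$. We call the integers $l=1,\dots,2^k-1$ *slots*. Write $l=2^{j-1}(2c+1)$. The slot $l$ then has *level* $j$ and *sign* $\sigma_l=(-1)^c$. There are $2^{k-j}$ slots of level $j$, and their signs alternate.

The network $H$ has a sink and the vertices $(l,y)$, where $0\le l\le2^k-1$ and $0\le y\le k(n-1)$ are integers. Its source is $(0,0)$. For each slot $l$ and each $z\in\{0,\dots,n-1\}$, it has the arcs
$$(l-1,y)\to(l,\,y+\sigma_lz)$$
whenever both ends exist. Every vertex $(2^k-1,y)$ is joined to the sink. Thus $H$ is acyclic, has at most $kn2^k$ vertices, and all its source–sink paths have $2^k$ arcs.

A source–sink path is described by its digits $z_l$, and has heights $y_l=\sum_{a\le l}\sigma_az_a$. A level is *constant* if all its slots have the same digit. A path is *uniform* if every level is constant.

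Each vector $r\in\{0,\dots,n-1\}^k$ defines a uniform path with digit $r_j$ on level $j$. Indeed, since the signs alternate, each height is a sum of a subset of $r_1,\dots,r_k$ and lies in the permitted range.

The heights allow us to multiply digits using terms that depend on one arc each. Let $l$ have level $j$, and let $i<j$. Then $l^\pm=l\pm2^{i-1}$ are slots of level $i$. Put

$$\pi_{i,l}=\sigma_l\,\bigl(z_{l^+}\,y_{l^+-1}-z_{l^-}\,y_{l^-}\bigr).\tag{9}$$

LEMMA 6. *If the levels $1,\dots,i$ are constant, with digit $r_i$ on level $i$, then $\pi_{i,l}=r_iz_l$ for every slot $l$ of level greater than $i$.*

PROOF. Apart from $l$, the slots strictly between $l^-$ and $l^+$ have levels smaller than $i$. Those of a given level are even in number, by symmetry about $l$, and are consecutive within their level. Their contributions to the height cancel. Hence $y_{l^+-1}-y_{l^-}=\sigma_lz_l$. Since $z_{l^-}=z_{l^+}=r_i$, the assertion follows. ∎

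Write $\langle\cdot\rangle_j$ for the average over the slots $l$ of level $j$. Put $M=2^{k+2}k^3n^2$ and $\mu_j=2^kM^{k-j}$, and define

$$B=\sum_{j=1}^k\mu_j\langle z_l\rangle_j,\qquad A=\sum_{j=1}^k\mu_j^2\langle z_l^2\rangle_j+2\sum_{i<j}\mu_i\mu_j\langle\pi_{i,l}\rangle_j.\tag{10}$$

After (9) is substituted, every term of (10) is an integer determined by a single arc. So $A$ and $B$ are sums of integer arc weights $A_e$ and $B_e\ge0$, which have $O(k\log M)$ bits. The arcs into the sink have weight zero.

LEMMA 7. *Every source–sink path of $H$ satisfies $A\ge B^2$, with equality exactly when it is uniform. Different uniform paths have different values of $B$.*

PROOF. We have

$$A-B^2=\sum_j\mu_j^2V_j+2\sum_{i<j}\mu_i\mu_jE_{ij},\tag{11}$$

where
$$V_j=\langle z_l^2\rangle_j-\langle z_l\rangle_j^2\ge0,\qquad E_{ij}=\langle\pi_{i,l}\rangle_j-\langle z_l\rangle_i\langle z_l\rangle_j.$$
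Always $|E_{ij}|\le2kn^2$. By Lemma 6, $E_{ij}=0$ if the levels $1,\dots,i$ are constant. So (11) vanishes on uniform paths.

For any other path, let $a$ be the first level that is not constant. It has $q$ slots, where $2\le q\le2^{k-1}$. At least $q-1$ pairs of these slots carry different integers, so
$$V_a\ge(q-1)/q^2\ge2^{-k}.$$
The terms $E_{ij}$ with $i<a$ vanish. For $a\le i<j$ we have $\mu_i\mu_j\le\mu_a^2/M$. Therefore
$$A-B^2\ge\mu_a^2\bigl(2^{-k}-2k^3n^2/M\bigr)=2^{-k-1}\mu_a^2>0.$$

Finally, on a uniform path $B/2^k$ has the digits $r_1,\dots,r_k$ in base $M>n$. ∎

THEOREM 2. *There are acyclic networks with $N$ vertices and positive integer costs for which $\varphi$ has at least $2^{\frac14\log^2N-O(\log N\log\log N)}$ breaking points. Consequently*
$$K(N)=N^{(1/4+o(1))\log N}.$$

PROOF. Take $n=2^k$, where $k$ is the largest integer with $k4^k\le N$, and add isolated vertices to $H$. Put $f_e=C+A_e$ and $g_e=C-2B_e$, with an integer $C$ large enough to make all costs positive. Up to a term independent of the path, $f+tg$ equals
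$$(A-B^2)+(B-t)^2.$$
By Lemma 7, each uniform path is the unique minimizer for $t$ near its own value of $B$, which is nonnegative. So $\varphi$ has at least $n^k=2^{k^2}$ pieces, and $k=\frac12\log N-O(\log\log N)$. Theorem 1 gives the matching upper bound. ∎

REMARK 1. Carrying a digit as a shift of height through a copy of a smaller graph is the mechanism of [3–5]. The recursive constructions in [4, 5] use three copies for each new digit. The alternating signs reduce this to two, which gives the constant $1/4$. The next section also needs the exact equality $A=B^2$ on uniform paths.

## 5. Lower bounds for minimizing the product

The use of a linear form minus the square of another to enforce discrete conditions goes back to Pardalos and Vavasis [15]. Matsui [7] applied it to products. Here it forces separate copies of $H$ to choose the same $k$ digits, although consecutive copies share only one vertex.

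LEMMA 8. *Let a CNF formula have $k^2$ variables, $k\ge2$, no empty clause, and $S\ge1$ occurrences of literals. In time $2^{O(k)}S^{O(1)}$ one can construct an acyclic network with at most $Sk4^k$ vertices, and integer arc weights $A_e^*$ and $B_e^*\ge0$ of $O(k^2+\log S)$ bits, such that:*

*a) all source–sink paths have the same number of arcs;*

*b) $A^*(P)\ge B^*(P)^2$ for every source–sink path $P$;*

*c) equality holds for some $P$ if and only if the formula is satisfiable.*

*The network can be made planar if $S\,2^{O(k)}$ vertices are allowed.*

PROOF. Take $n=2^k$. Divide the variables into $k$ blocks of size $k$, and regard the digit $r_j$ as an assignment to block $j$.

For each occurrence of a literal from block $j$, take a copy of $H$. In its slots of level $j$, delete the arcs whose digit makes the literal false. For each clause, join the copies belonging to its literals in parallel, by identifying their sources and identifying their sinks. Then join the networks of the $c$ clauses in series. Property a) and the size bound are clear.

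A source–sink path $P$ consists of paths $P_1,\dots,P_c$ in copies of $H$. Put $A^*_e=cA_e$ and $B^*_e=B_e$. Then

$$A^*(P)-B^*(P)^2=c\sum_{i=1}^c\bigl(A(P_i)-B(P_i)^2\bigr)+\sum_{i<j}\bigl(B(P_i)-B(P_j)\bigr)^2.\tag{12}$$

By Lemma 7, this is nonnegative. It vanishes exactly when all the $P_i$ are uniform with the same digit vector $r$. Such a path exists exactly when $r$ satisfies a literal in every clause. This proves b) and c).

For the planar version we first rewrite the weights of $H$. Since $y_l-y_{l-1}=\sigma_lz_l$,
$$2\sigma_lz_ly_{l-1}=y_l^2-y_{l-1}^2-z_l^2,\qquad 2\sigma_lz_ly_l=y_l^2-y_{l-1}^2+z_l^2.$$
Let $l$ have level $i$. Each of $z_ly_{l-1}$ and $z_ly_l$ occurs at most once in (10), with an even integer coefficient of absolute value at most $2\mu_i^2/M$. So the $A$-weight of an arc in slot $l$ has the form
$$\gamma_lz_l^2+\delta_l(y_l^2-y_{l-1}^2),$$
where $\gamma_l,\delta_l$ are integers and $\gamma_l\ge\mu_i^2(2^{-k}-2/M)>0$.

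Replace slot $l$ by $n-1$ consecutive columns of arcs, with the same range of heights. Column $p$ has *idle* arcs $y\to y$ of weight zero, and *moving* arcs $y\to y'=y+\sigma_l$ with weights
$$A_e=\gamma_l(2p-1)+\delta_l(y'^2-y^2),\qquad B_e=\mu_i/2^{k-i}.$$
Drawn in the natural way, the new network $H'$ is planar, with its source and sink on the outer face.

Given a path of $H'$, let $z_l$ be its number of moves in slot $l$. These digits define a path of $H$ with the same $B$-weight. The sum of $2p-1$ over the columns of the moves is at least $z_l^2$, with equality when the moves come first. Hence the $A$-weight in $H'$ is at least that in $H$, with equality when the moves come first in every slot. So $A\ge B^2$ holds in $H'$. Equality requires constant levels, and every digit vector $r$ is represented by a path with equality.

To prescribe $r_j=u$, choose one slot of level $j$. Delete the idle arcs in its first $u$ columns and the moving arcs in its other columns. For each clause, join in parallel one such copy of $H'$ for every pair $(j,u)$ such that assigning $u$ to block $j$ satisfies the clause. There are at most $kn$ such pairs. Join the clauses in series. These compositions preserve planarity with both terminals on the outer face, and (12) applies as before. ∎

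THEOREM 3. *a) Under SETH, for no $\delta>0$ can problem (1) be solved in time $O^*(N^{(1/4-\delta)\log N})$. This holds even for acyclic networks with positive integer costs of $O(\log^2N)$ bits.*

*b) Under ETH, problem (1) cannot be solved in time $O^*(N^{o(\log N)})$ on planar acyclic networks.*

PROOF. Take a $w$-SAT formula with $v$ variables, for a fixed $w$. We may assume that it has no empty or repeated clauses, so $S=v^{O(1)}$. Add unused variables and apply Lemma 8 with $k=\lceil\sqrt v\,\rceil$.

Let $\ell$ be the number of arcs on a source–sink path. Let $W\ge1$ be an integer bounding all $|A_e^*|$ and $B_e^*$, with $O(k^2)$ bits. Put $\Lambda_0=\ell W^2+1$ and $\Lambda=\ell\Lambda_0$, and define the positive integers
$$f_e=\Lambda(\Lambda_0+B_e^*)+A_e^*,\qquad g_e=\Lambda_0-B_e^*.$$
On every source–sink path, $f=\Lambda(\Lambda+B^*)+A^*$ and $g=\Lambda-B^*$. Hence

$$fg=\Lambda^3+\Lambda\bigl(A^*-(B^*)^2\bigr)-A^*B^*.$$

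Here $0\le A^*B^*\le\ell^2W^2<\Lambda$, and $A^*-(B^*)^2$ is a nonnegative integer. So the optimal value of (1) is at most $\Lambda^3$ if and only if the formula is satisfiable.

The construction takes time $2^{O(\sqrt v)}$. In case a), $\log N=2\sqrt v+O(\log v)$, and the costs have $O(v)=O(\log^2N)$ bits. We may assume $\delta<1/4$. The supposed algorithm would then decide the formula in time $2^{(1-4\delta)v+o(v)}$ for every fixed $w$, contrary to SETH.

In case b), use the planar network. Then $\log N=O(\sqrt v)$, so 3-SAT would be decided in time $2^{o(v)}$. ∎

In [1], a supermatroid of the tree type is a set of integer vectors defined by bounds on sums of coordinates, where any two of the index sets are disjoint or nested. The perfect matchings of a bipartite graph form the intersection of two such sets of 0–1 vectors, one for each side of the graph.

COROLLARY 2. *Under ETH, the product of two nonnegative linear costs cannot be minimized over the perfect matchings of an $N$-vertex bipartite graph in time $O^*(N^{o(\log N)})$. In particular, under ETH there is no polynomial algorithm for minimizing the product of two positive linear functions over the intersection of two supermatroids of the tree type.*

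PROOF. Given an acyclic network, take a left copy of $V\setminus\{s'\}$ and a right copy of $V\setminus\{s\}$. Each arc $(u,u')$ with $u\ne s'$ and $u'\ne s$ gives an edge with the same costs, from the left copy of $u$ to the right copy of $u'$. Join the two copies of every vertex other than $s,s'$ by an edge of cost zero.

Since the network has no cycles, perfect matchings correspond to $s$–$s'$ paths, with both costs preserved. In particular, both costs are positive on every perfect matching. Now apply Theorem 3 b). ∎

Finally, suppose that the arc lengths are independent normal variables with positive rational means $f_e$ and variances $g_e$. The *mean–risk problem* is to minimize $f(P)+\sqrt{g(P)}$. The *deadline problem* of [10] is to maximize the probability that the length of $P$ is at most a given rational $T$. We assume that $T$ exceeds the least mean length of a path in $\mathrm D$.

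COROLLARY 3. *Both problems can be solved in time $O^*(N^{(1/4+o(1))\log N})$. Both conditional lower bounds of Theorem 3 hold for each of them.*

PROOF. The deadline problem amounts to maximizing $(T-f)/\sqrt g$. If the maximum is $\rho>0$, its maximizers are exactly the minimizers of $f+\rho\sqrt g$. By Lemma 1, the set $\mathcal S$ of Algorithm 1 therefore contains an optimal path for each problem. Theorem 1 gives the running time.

For the lower bounds, use the networks in the proof of Theorem 3 with the positive integers
$$f_e=\Lambda_0-B_e^*,\qquad g_e=\Lambda(\Lambda_0+2B_e^*)+A_e^*,\qquad T=2\Lambda.$$
On every source–sink path,
$$T-f=\Lambda+B^*>0,\qquad g=(\Lambda+B^*)^2+A^*-(B^*)^2.$$
Each of the conditions $f+\sqrt g\le T$ and $(T-f)/\sqrt g\ge1$ is thus equivalent to $A^*=(B^*)^2$. So an optimal path for either problem decides satisfiability. ∎

We have not determined the best constant in the exponent for planar networks. For perfect matchings we have proved only the conditional lower bound.
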